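# EXACT MINIMAX RISK AND ADAPTIVE LEAST SQUARES ESTIMATION IN DERIVATIVE FAMILIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose noisy data are recorded on a function on the unit cube and on an arbitrary finite family of its partial derivatives. For normal errors we find the minimax mean integrated squared error, including its leading constant, over Sobolev balls of any integer order high enough to make the observed derivatives continuous. No boundary conditions are imposed. The design may have any continuous, positive density, and the errors any continuous, nonsingular covariance function. The answer is Pinsker's bound, computed as though efficient estimators of the cosine coefficients were independent, which in general they are not. Whenever the errors have bounded fourth moments, a filtered least-squares estimator attains this bound without knowledge of the smoothness, the radius of the ball, the design density or the covariance. Closed forms are given for all families of first-order partials, including those that arise from cost and factor demand data.

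**KEYWORDS.** Nonparametric regression, partial derivative data, cost function estimation, Pinsker's constant, asymptotic efficiency, adaptive estimation.

**SHORT TITLE.** Exact risk in derivative families.

## 1. INTRODUCTION

A firm's factor demands are the price derivatives of its cost function, so a sample of costs and inputs carries information on a function and on several of its derivatives. Hall and Yatchew (2007) showed that such data can accelerate nonparametric estimation. Hall and Yatchew (2010), HY below, combined them in one weighted least-squares fit. Their main result, Theorem 4.1, expands the mean integrated squared error (MISE) of a cosine-series estimator as variance plus squared bias. It assumes a regular grid, independent homoscedastic errors, and a decay condition on the cosine coefficients which forces observed first partials to vanish on faces of the cube. It does not say whether another estimator could do better.

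Later work has concentrated on rates. Dai and Chien (2017) and Dai (2025) give minimax rates for tensor-product models with data on first-order partials. Brogat-Motte *et al.* (2026) bound the error of kernel estimators that use data on a differential operator, and Doumèche (2026) gives minimax rates when a differential equation holds approximately. None of these determines the constant in the risk.

To see what is at stake, suppose a bivariate function and both of its first partials are observed on a grid, with independent normal errors whose standard deviations for the partials are $\sigma_1$ and $\sigma_2$. HY suggest fitting as many cosine terms as there are design points. The variance is then asymptotic to $\sigma_1\sigma_2\log n/(4\pi n)$. We show that over a Sobolev ball of integer order $m\ge3$ the minimax risk is asymptotic to $\sigma_1\sigma_2\log n/(4\pi mn)$. The suggested estimator therefore loses a factor of at least $m$, although its variance has the right order.

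Consider now any finite family of derivatives, of order at most $k$, of a function of $p$ variables. For every integer $m>k+p/2$ and normal errors, we prove that the minimax risk over a Sobolev ball of order $m$ and squared radius $L$ is asymptotic to

$$\inf_{h>0}\Big[\frac1n\sum_j\{1-(\pi h|j|)^m\}_+^2\,\tau_j+Lh^{2m}\Big],$$

where $\tau_j/n$ is the information bound for the $j$th cosine coefficient. This one formula covers root-$n$, logarithmic and slower rates. It allows non-uniform designs, and errors that are heteroscedastic and correlated across equations. We also construct an estimator that attains it for all such $m$ and $L$ simultaneously.

The form of the bound is due to Pinsker (1980). For regression without derivative data see Nussbaum (1985) and Speckman (1985), whose spectral filter we use, and Golubev and Nussbaum (1990), Efromovich (1996) and Efromovich and Pinsker (1996). Cavalier and Tsybakov (2002) treat inverse problems in which the noise and the smoothness constraint share an eigenbasis. Juditsky and Nemirovski (2018) and Pathak *et al.* (2024) need no common basis and bound the risk through a matrix optimisation problem, but do not identify the filter or the constant in our model.

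The difficulty here is that the information operator has variable coefficients, is generally not elliptic, and does not commute with the smoothness constraint. Its inverse can be dominated by functions that oscillate rapidly in some variables and slowly in others. We show that the lack of commutativity has no first-order effect, whatever the family. The main device is a prior obtained by smoothing and dilating a Gaussian field with the efficient covariance.

Section 2 describes the model and Section 3 introduces a pilot estimator. The main results are Theorems 4.1 and 4.2 in Section 4. Section 5 evaluates the constant for first-order families; for other families it is determined by the $\tau_j$, but we do not claim a closed form. Proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal R)$, where $\mathcal R=[0,1]^p$. Euclidean length is $|\cdot|$, the sum of the components of a multi-index is $|\cdot|_1$, and $0^0=1$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. Positive constants $c,C$ may change from line to line but never depend on $n$ or $h$.

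## 2. MODEL

Let $B$ be a set of $p$-vectors of nonnegative integers. Write $g^\beta$ for the partial derivative of $g$ with multi-index $\beta$, and $Dg=(g^\beta)_{\beta\in B}$. We observe the vectors

$$Y_i=Dg(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$

The design points $X_i\in\mathcal R$ may depend on $n$, and all expectations are conditional on them.

Divide $\mathcal R$ into $\nu^p$ congruent cubic cells, where $\nu=\lfloor(n/\log^2n)^{1/p}\rfloor$. Given a density $f$, call a set $\mathcal I\subseteq\{1,\dots,n\}$ of size $n'$ *balanced* if, as $n\to\infty$,

$$\max_{\text{cells }\mathcal C}\Big|\frac{\#\{i\in\mathcal I:X_i\in\mathcal C\}}{n'\int_{\mathcal C}f}-1\Big|\to0 .$$

We assume throughout that:

> (a) $B$ is finite and contains the zero vector; (b) the vectors $\varepsilon_i$ are independent, with zero means and covariance matrices $\Sigma(X_i)$, where $\Sigma$ is continuous and positive definite on $\mathcal R$; (c) the full sample is balanced for a continuous, strictly positive density $f$ on $\mathcal R$. (2.2)

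The regular grid of HY satisfies (c) with $f\equiv1$. Independent draws from $f$ satisfy (c) almost surely, by Bernstein's inequality and the Borel–Cantelli lemma.

Put $k=\max_{\beta\in B}|\beta|_1$ and let $m_0$ be the least integer exceeding $k+p/2$. Then $Dg$ is continuous for $g$ in the Sobolev space $H^{m_0}=H^{m_0}(\mathcal R)$. For integers $m$ define

$$[g]_m^2=\sum_{|\gamma|_1=m}\frac{m!}{\gamma!}\|g^\gamma\|^2,\qquad\|g\|_m^2=\|g\|^2+[g]_m^2,\qquad\mathcal G(m,L)=\{g\in H^m:\|g\|_m^2\le L\}.$$

For normal errors and $m\ge m_0$, the minimax risk is

$$R_n(m,L)=\inf_{\hat g}\ \sup_{g\in\mathcal G(m,L)}E\|\hat g-g\|^2 .\tag{2.3}$$

The infimum is over all estimators, which may depend on $f$, $\Sigma$, $m$ and $L$.

## 3. ESTIMATORS AND THEIR BASIC PROPERTIES

*3.1. Information bounds.* Put $W=f\,\Sigma^{-1}$ and

$$Q(u)=\int_{\mathcal R}(Du)^{\rm T}W\,Du,\qquad S(\phi)=\sup_{u\ne0}\frac{\langle\phi,u\rangle^2}{Q(u)},\tag{3.1}$$

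the supremum being over smooth functions on $\mathcal R$. For normal errors, $S(\phi)/n$ is the asymptotic information bound for $\langle\phi,g\rangle$. Since $0\in B$ we have $\|u\|^2\le CQ(u)$, and so $S(\phi)\le C\|\phi\|^2$.

Let $\phi_0=1$ and $\phi_l(t)=2^{1/2}\cos(\pi lt)$ for $l\ge1$. For $p$-vectors $j$ of nonnegative integers put

$$\phi_j(x)=\prod_{s=1}^p\phi_{j_s}(x_s),\qquad\omega_j=\pi|j|,\qquad\tau_j=S(\phi_j).$$

Let $e_1,e_2,\dots$ be a $Q$-orthonormal basis of the polynomials. By density, $S(\phi)=\sum_i\langle\phi,e_i\rangle^2$, and the supremum in (3.1) may be taken over $H^{m_0}$. For a bounded operator $K$ on $L_2(\mathcal R)$ define the possibly infinite seminorm

$$\|K\|_S^2=\sum_i\|Ke_i\|^2=\sum_jS(K^*\phi_j).\tag{3.2}$$

*3.2. Definition of $\tilde g$.* Let $\lambda_n=(n\log n)^{-1}$. Given a subsample $\mathcal I$ of size $n'$ and positive definite weight matrices $\Theta_i$, the pilot estimator $\tilde g$ minimises

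$$\frac1{n'}\sum_{i\in\mathcal I}\{Y_i-Du(X_i)\}^{\rm T}\Theta_i\{Y_i-Du(X_i)\}+\lambda_n\|u\|_{m_0}^2\tag{3.3}$$

over $u\in H^{m_0}$. The penalty is small enough to make the bias negligible and is never tuned. Smoothing is done afterwards, by applying an operator $K$ to $\tilde g$.

*3.3. Mean integrated squared error.*

**Theorem 3.1.** *Assume (2.2) and let $\mathcal I$ be balanced. There is a sequence $\epsilon_n\to0$ with the following property for all large $n$. If the weights are nonrandom and $\vartheta^{-1}\Sigma(X_i)^{-1}\le\Theta_i\le\vartheta\,\Sigma(X_i)^{-1}$ for some $\vartheta\ge1$, then for all $g\in H^{m_0}$ and $\phi\in L_2(\mathcal R)$,*

$$\|E\tilde g-g\|^2\le C\vartheta\lambda_n\|g\|_{m_0}^2,\qquad{\rm var}\langle\phi,\tilde g\rangle\le(1+\epsilon_n)\,\vartheta^2S(\phi)/n'.\tag{3.4}$$

*Moreover, for every nonrandom operator $K$ of norm at most one,*

$$E\|K\tilde g-g\|^2\le(1+\epsilon_n)\big\{\vartheta^2\|K\|_S^2/n'+\|Kg-g\|^2\big\}+C\vartheta\epsilon_n\|g\|_{m_0}^2/n.\tag{3.5}$$

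Take the full sample, $\vartheta=1$, and $K$ equal to the projection onto a block of cosines. Then (3.5) bounds MISE by variance plus squared bias, the variance being $n^{-1}\sum\tau_j$ summed over the block. If $B\subseteq\{0,1\}^p$, $f\equiv1$ and $\Sigma={\rm diag}(\sigma_\beta^2)$, then $Q$ is diagonal in the cosine basis and

$$\tau_j=\Big\{\sum_{\beta\in B}\sigma_\beta^{-2}\prod_s(\pi j_s)^{2\beta_s}\Big\}^{-1}.\tag{3.6}$$

This is the variance in HY's Theorem 4.1, with their optimal weights. Their smoothness condition and ours are not nested, but ours places no restriction on boundary values.

## 4. EXACT MINIMAX RISK

*4.1. The filter and the bound.* Let $P=P_m$ be the self-adjoint operator on $L_2(\mathcal R)$ associated with the quadratic form $[u]_m^2$ on $H^m$. It is $(-\Delta)^m$ with natural boundary conditions. Define

$$K_h=K_{m,h}=(1-h^mP^{1/2})_+ .$$

This is a contraction of finite rank. Since $1-(1-t)_+\le t$ for $t\ge0$,

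$$\|K_hg-g\|^2\le h^{2m}[g]_m^2 .\tag{4.1}$$

Put

$$V(h)=\sum_j\{1-(h\omega_j)^m\}_+^2\,\tau_j,\qquad\rho_n(m,L)=\inf_{h>0}\{n^{-1}V(h)+Lh^{2m}\}.\tag{4.2}$$

Orders of magnitude are governed by quantities that depend only on $B$:

$$\mu_j=\sum_{\beta\in B}\prod_sj_s^{2\beta_s},\qquad\bar N(r)=\sum_{\max_sj_s\le r}\mu_j^{-1},\qquad h^*_m=\inf\{h>0:nh^{2m}\ge\bar N(1/h)\}.$$

Boundedness of $\bar N$ is HY's condition (5.1).

*4.2. Properties of the minimax risk.*

**Theorem 4.1.** *Assume (2.2), and fix an integer $m>k+p/2$ and $L>0$.*

*(i) If the errors are normal, then $R_n(m,L)\sim\rho_n(m,L)$.*

*(ii) Whether or not the errors are normal, let $\tilde g$ use the full sample with $\Theta_i=\Sigma(X_i)^{-1}$, and let $h_n$ attain the infimum in (4.2) to within a factor $1+o(1)$. Then*

$$\sup_{g\in\mathcal G(m,L)}E\|K_{h_n}\tilde g-g\|^2\le\{1+o(1)\}\,\rho_n(m,L).$$

*(iii) If $\bar N$ is bounded, then $\sum_j\tau_j<\infty$, $\rho_n\sim n^{-1}\sum_j\tau_j$, and the bound in (ii) also holds for $\tilde g$ itself. Otherwise $n\rho_n\ge c\log n$.*

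Thus the family $B$, the design density and the error covariance affect the optimal filter only through the scalar $h$.

*4.3. Empirical choice of weights and smoothing parameters.* Let $M=\lceil\log\log n\rceil$. In each cell, with $n_{\mathcal C}$ design points say, set aside $\lfloor n_{\mathcal C}/M\rfloor$ disjoint pairs of observations and a further $\lfloor n_{\mathcal C}/M\rfloor$ single observations, without reference to the responses. The pairs form $\mathcal I_2$, the single observations form $\mathcal I_3$, and the rest form $\mathcal I_1$.

1. Divide $\mathcal R$ into $M^p$ congruent cubic blocks. On each block, average $\frac12(Y_i-Y_{i'})(Y_i-Y_{i'})^{\rm T}$ over the pairs $(i,i')$ with $X_i$ in the block. Clip the eigenvalues to $[1/M,M]$ and call the result $\hat\Sigma$.
2. Compute $\tilde g_1$ from $\mathcal I_1$ with weights $\hat\Sigma(X_i)^{-1}$, and $\tilde g_3$ from $\mathcal I_3$ with identity weights.
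3. If $\bar N$ is bounded, put $\hat g=\tilde g_1$. Otherwise let $\hat g$ be the function nearest to $\tilde g_3$, in $L_2(\mathcal R)$, among the candidates $K_{m,h}\tilde g_1$. Here $m_0\le m\le m_0+M$ and $h=h^*_m\exp(l/M)$, for integers $|l|\le M^2$.

The first step localises the difference-based estimator in HY's Section 3.4. The last is selection by sample splitting, as in Nemirovski (2000). The procedure uses only the data and $B$.

**Theorem 4.2.** *Assume (2.2) and that $E|\varepsilon_i|^4$ is uniformly bounded. Then for every integer $m>k+p/2$ and every $L>0$,*

$$\sup_{g\in\mathcal G(m,L)}E\|\hat g-g\|^2\le\{1+o(1)\}\,\rho_n(m,L).$$

*In particular, for normal errors $\hat g$ is asymptotically minimax, with the exact constant, over all these classes.*

## 5. PARTICULAR CASES OF THE MINIMAX RISK

*5.1. Calculating $\rho_n$.* The bound depends on the $\tau_j$ only through $N(r)=\sum_{\omega_j\le r}\tau_j$.

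**Corollary 5.1.** *Under the conditions of Theorem 4.1, suppose that $N(r)\sim\Gamma r^d(\log r)^q$ as $r\to\infty$, where $\Gamma>0$ and $d,q\ge0$. Put $\Gamma_n=\Gamma\{\log n/(2m+d)\}^q$. Then*

$$\rho_n\sim\Big\{\frac{(2m+d)L}{d}\Big\}^{d/(2m+d)}\Big\{\frac{m\,\Gamma_n}{(m+d)\,n}\Big\}^{2m/(2m+d)},\tag{5.1}$$

*where the first factor is read as 1 if $d=0$.*

*5.2. First-order partials.* Write $x=(z,y)$, where $y$ holds the last $a$ coordinates, and suppose $B$ consists of zero and the $a$ unit vectors corresponding to $y$. Let $W_1(x)$ be the $a\times a$ block of $W(x)$ belonging to the derivatives. Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, with $v_0=1$.

When $a=1$, let $S_z$ be defined as at (3.1) from the univariate form

$$Q_z(u)=\int_0^1(u,u')\,W(z,y)\,(u,u')^{\rm T}dy,$$

and put $t(z)=\sum_{l\ge0}S_z(\phi_l)$. This is the trace of the Green's operator of $Q_z$. When $a=0$, put $t(z)=1/W(z)$.

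**Theorem 5.2.** *Under (2.2), these families satisfy $N(r)\sim\Gamma r^d(\log r)^q$, with the following values.*

| | $d$ | $q$ | $\Gamma$ |
|---|---|---|---|
| $a\le1$ | $p-a$ | 0 | $v_d(2\pi)^{-d}\int_{[0,1]^d}t(z)\,dz$ |
| $a=2$ | $p-2$ | 1 | $v_d(2\pi)^{-d-1}\int_{\mathcal R}(\det W_1)^{-1/2}$ |
| $a\ge3$ | $p-2$ | 0 | $(2\pi)^{-p}\int_{\mathcal R}\int_{\lvert\xi\rvert\le1}\{\xi_y^{\rm T}W_1(x)\xi_y\}^{-1}d\xi\,dx$ |

*Here $\xi_y$ denotes the last $a$ components of $\xi\in\mathbb R^p$.*

The case $a=0$ gives the classical constant. The case $p=a=2$ gives $\rho_n\sim(4\pi mn)^{-1}\log n\int(\det W_1)^{-1/2}$, which contains the example in Section 1. The variance quoted there for HY's estimator is obtained by summing (3.6) over $0\le j_1,j_2<n^{1/2}$.

*5.3. Cost functions.* After normalisation by one price, a cost function with $p$ inputs depends on output and on $a=p-1$ relative prices. Take $m\ge3$ in the next two examples.

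Suppose there are two inputs, a uniform design, and uncorrelated errors with variances $\sigma_0^2$ for cost and $\sigma_1^2$ for demand. Then

$$t(z)=\sum_{l\ge0}\frac1{\sigma_0^{-2}+\sigma_1^{-2}\pi^2l^2}=\tfrac12\sigma_0\{\sigma_0+\sigma_1\coth(\sigma_1/\sigma_0)\}.$$

The minimax risk is asymptotic to that of univariate regression with this error variance.

With three inputs, and general $f$ and $\Sigma$, formula (5.1) holds with $d=q=1$ and

$$\Gamma=\frac1{2\pi^2}\int_{\mathcal R}\frac{(\det\Sigma_1)^{1/2}}{f}.$$

Here $\Sigma_1(x)$ is the residual covariance of the two demand errors after linear regression on the cost error. To first order, the cost data contribute only by reducing the noise in the demand data.

## A. APPENDICES

We use the standard interpolation inequality on the cube,

$$t^a[u]_a\le C(\|u\|+t^b[u]_b),\qquad0\le a\le b,\quad0<t\le1.\tag{A.1}$$

From Appendix A.3 onwards, $m\ge m_0$ and $L$ are fixed. Note that $m>k$ and $2m>p$.

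*A.1. Lemma 1.* *Let $\mathcal I$ be balanced and put $Q_{\mathcal I}(u)=n'^{-1}\sum_{i\in\mathcal I}Du(X_i)^{\rm T}\Sigma(X_i)^{-1}Du(X_i)$. For some $\epsilon_n\to0$ and all $u\in H^{m_0}$,*

$$|Q_{\mathcal I}(u)-Q(u)|\le\epsilon_n\{Q(u)+\lambda_n\|u\|_{m_0}^2\}.$$

*Proof of Lemma 1.* Inequalities of this type are familiar for splines; see Utreras (1988). Put $v=Du$ and $b=m_0-k$, so that $2b\ge p+1$. Let $\bar v$ equal the mean of $v$ on each cell.

Apply the Sobolev and Poincaré inequalities on each cell, and then (A.1) with $t$ a large multiple of $1/\nu$. For any $\epsilon>0$ and all large $n$,

$$\mathcal E\equiv\nu^{-p}\sum_{\mathcal C}\sup_{\mathcal C}|v-\bar v|^2\le C(\nu^{-2}[v]_1^2+\nu^{-2b}[v]_b^2)\le\epsilon\|v\|^2+C_\epsilon\nu^{-2b}[v]_b^2 .$$

Now $\|v\|^2\le CQ(u)$, $[v]_b\le C\|u\|_{m_0}$ and $\nu^{-2b}=o(\lambda_n)$. Hence $\mathcal E\le C\epsilon\{Q(u)+\lambda_n\|u\|_{m_0}^2\}$ for large $n$.

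Replacing $v$ by $\bar v$ changes each of $Q_{\mathcal I}^{1/2}$ and $Q^{1/2}$ by at most $C\mathcal E^{1/2}$. After this replacement the ratio of the two forms tends to 1 uniformly, by balance and the uniform continuity of $\Sigma^{-1}$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

*A.2. Proof of Theorem 3.1.* On $H^{m_0}$ define

$$\mathcal A(u,v)=n'^{-1}\sum_{i\in\mathcal I}Du(X_i)^{\rm T}\Theta_iDv(X_i)+\lambda_n\langle u,v\rangle_{m_0}.$$

By Lemma 1, $\mathcal A(u,u)\ge\vartheta^{-1}(1-\epsilon_n)Q(u)$. The normal equations give $\tilde g-g=b+\zeta$, where for all $v$,

$$\mathcal A(b,v)=-\lambda_n\langle g,v\rangle_{m_0},\qquad\mathcal A(\zeta,v)=n'^{-1}\sum_{i\in\mathcal I}\varepsilon_i^{\rm T}\Theta_iDv(X_i).$$

Thus $b$ is nonrandom and $E\zeta=0$. Taking $v=b$ gives $\mathcal A(b,b)\le\lambda_n\|g\|_{m_0}^2$, which implies the first part of (3.4).

Next let $v$ satisfy $\mathcal A(v,\cdot)=\langle\phi,\cdot\rangle$. Then $\mathcal A(v,v)^2=\langle\phi,v\rangle^2\le S(\phi)Q(v)$, so $\mathcal A(v,v)\le\vartheta(1-\epsilon_n)^{-1}S(\phi)$. Since $\Theta_i\Sigma(X_i)\Theta_i\le\vartheta\Theta_i$, the variance of $\langle\phi,\zeta\rangle=\mathcal A(\zeta,v)$ is at most $\vartheta\mathcal A(v,v)/n'$. This gives the second part of (3.4), after enlarging $\epsilon_n$.

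Finally,

$$E\|K\tilde g-g\|^2=\sum_j{\rm var}\langle K^*\phi_j,\zeta\rangle+\|Kg-g+Kb\|^2 .$$

The last term is at most $(1+\epsilon_n)\|Kg-g\|^2+(1+\epsilon_n^{-1})\|b\|^2$. We may take $\epsilon_n\ge(\log n)^{-1/2}$, and then (3.5) follows from (3.2) and (3.4). ∎

*A.3. Lemma 2.* Write $\bar N_h=\bar N(1/h)$. The weight $\mu_j$ is nondecreasing in each $j_s$, and the map $j\mapsto\lfloor j/2\rfloor$ is at most $2^p$-to-one. Hence $\bar N(2r)\le2^p\bar N(r)$, and

$$\bar N(tr)\le(2t)^p\bar N(r),\qquad t\ge1,\ r>0.\tag{A.2}$$

For a real Schwartz function $\kappa$ on $\mathbb R^p$, put $\kappa_h=h^{-p}\kappa(\cdot/h)$ and $\hat\kappa(\xi)=\int\kappa(x)e^{-{\rm i}\xi\cdot x}dx$. Let $T_\kappa u$ be the convolution of $\kappa_h$ with the extension of $u$ by repeated reflection in the faces of $\mathcal R$. If $\kappa$ is radial, then $T_\kappa\phi_j=\hat\kappa(\pi hj)\phi_j$, and so $\|T_\kappa\|_S^2=\sum_j\hat\kappa(\pi hj)^2\tau_j$.

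*Let $0<h,\eta\le1$. Then the following hold.*

*(a) $\sum_i\{T_\kappa e_i(x)\}^2\le C_\kappa\bar N_h$, uniformly in $x\in\mathcal R$.*

*(b) Let $A$ be a bounded operator with $h^m[A^*u]_m\le2\|u\|$ for all $u$. Suppose that either $A^*$ has norm at most $2\eta$, or $A^*$ is a contraction followed by multiplication by a bounded function $\theta$ with $\|\theta\|\le\eta$. Then $\|A\|_S^2\le C\eta^{2-p/m}\bar N_h$.*

*(c) Each of $N(1/h)$, $V(h)$ and $\sum_j(1+h\omega_j)^{-p-1}\tau_j$ is $\asymp\bar N_h$.*

*(d) Either $\bar N$ is bounded, or $\bar N(r)\ge c\log r$ for $r\ge1$.*

*Proof of Lemma 2.* We use the decomposition of Alpert (1993). Let $U_l\subset L_2[0,1]$ consist of the functions that are polynomials of degree less than $m$ on each dyadic interval of length $2^{-l}$. Let $\Delta_0$ project onto $U_0$, and $\Delta_l$ onto $U_l\ominus U_{l-1}$ for $l\ge1$. Piecewise Taylor expansion gives $\|\Delta_lu\|\le C2^{-lm}\|u^{(m)}\|$ for $l\ge1$.

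Put $j(0)=0$ and $j(l)=2^{l-1}$ for $l\ge1$. We claim that

$$\sum_{l\ge0}j(l)^{2b}\|\Delta_lu\|^2\le C\|u^{(b)}\|^2,\qquad0\le b\le k.\tag{A.3}$$

For $b=0$ this is Parseval's identity. For $b\ge1$, subtract a polynomial of degree less than $b$ so that $\|u\|_b\le C\|u^{(b)}\|$, and extend $u$ boundedly to $H^b(\mathbb R)$. Splitting the extension at frequency $2^l$ gives

$$\|\Delta_lu\|^2\le C\int|\hat u(\xi)|^2\min\{1,(2^{-l}|\xi|)^{2m}\}\,d\xi .$$

Multiply by $4^{lb}$ and sum over $l$, using $b<m$, to obtain (A.3).

For $\ell=(\ell_1,\dots,\ell_p)$ let $\Delta_\ell=\otimes_s\Delta_{\ell_s}$, $j(\ell)=(j(\ell_s))_s$ and $\ell^*=\max_s\ell_s$. Apply (A.3) in each variable and sum over $\beta\in B$. This gives $\sum_\ell\mu_{j(\ell)}\|\Delta_\ell u\|^2\le CQ(u)$ for smooth $u$. By the Cauchy–Schwarz inequality,

$$S(\phi)\le C\sum_\ell\mu_{j(\ell)}^{-1}\|\Delta_\ell\phi\|^2 .\tag{A.4}$$

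Grouping the indices $j$ into dyadic blocks shows that $\sum_{\ell^*\le J}2^{|\ell|_1}/\mu_{j(\ell)}\asymp\bar N(2^J)$. Split the next sum at $2^{\ell^*}=h^{-1}\eta^{-1/m}$, and use (A.2) and $2m>p$, to obtain

$$\sum_\ell\mu_{j(\ell)}^{-1}\,2^{|\ell|_1}\min\{\eta^2,(2^{\ell^*}h)^{-2m}\}\le C\eta^{2-p/m}\bar N_h .\tag{A.5}$$

The range of $\Delta_\ell$ consists of piecewise polynomials on boxes of volume $2^{-|\ell|_1}$. Its rank, and the diagonal $\Delta_\ell(x,x)$ of its kernel, are therefore at most $C2^{|\ell|_1}$. In particular $\|\Delta_\ell u\|\le C2^{|\ell|_1/2}\|u\|_{L_1}$. If $\ell_s=\ell^*\ge1$, subtracting piecewise Taylor polynomials in $x_s$ gives

$$\|\Delta_\ell u\|\le C2^{-m\ell^*}\min\{\|\partial_s^mu\|,\ 2^{|\ell|_1/2}\|\partial_s^mu\|_{L_1}\}.\tag{A.6}$$

(a) We have $T_\kappa u(x)=\langle\phi,u\rangle$, where $\phi$ is the sum of the reflected copies of $\kappa_h(x-\cdot)$. It satisfies $\|\phi\|_{L_1}\le C_\kappa$ and $\|\partial_s^m\phi\|_{L_1}\le C_\kappa h^{-m}$. The sum in (a) equals $S(\phi)$. Now apply (A.4), (A.6), and (A.5) with $\eta=1$.

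(b) By (3.2) and (A.4), $\|A\|_S^2\le C\sum_\ell\mu_{j(\ell)}^{-1}\|\Delta_\ell A^*\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. The rank bound and (A.6) give $\|\Delta_\ell A^*\|_{\rm HS}^2\le C2^{|\ell|_1}(2^{\ell^*}h)^{-2m}$ for $\ell\ne0$. Also $\|\Delta_\ell A^*\|_{\rm HS}^2\le C2^{|\ell|_1}\eta^2$ for all $\ell$. Under the first alternative this follows from the rank bound. Under the second, the left side is at most $\int\theta(x)^2\Delta_\ell(x,x)\,dx$. Now apply (A.5).

(c) Part (a), with $\kappa$ radial and $\hat\kappa\ge1$ on the unit ball, gives $N(1/h)\le C\bar N_h$. Conversely $\tau_j\ge1/Q(\phi_j)\ge c/\mu_j$, so $N(r)\ge c\bar N(r)$ for all $r>0$, by (A.2). The other two statements follow from these and (A.2).

(d) Consider the indices $\ell$ whose support is a given nonempty set $\mathcal S$. For these, $2^{|\ell|_1}/\mu_{j(\ell)}\asymp2^{\varphi(\ell)}$, where

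$$\varphi(u)=|u|_1-2\max\{\beta\cdot u:\beta\in B,\ {\rm supp}\,\beta\subseteq\mathcal S\}.$$

This function is Lipschitz and positively homogeneous. If $\varphi<0$ on $\{u\in[0,\infty)^{\mathcal S}:\max u_s=1\}$ for every $\mathcal S$, then $\bar N$ is bounded. Otherwise $\varphi(u)\ge0$ for some such $\mathcal S$ and $u$. The distinct indices with $\ell_s=\lfloor Ju_s\rfloor+1$ on $\mathcal S$, for $J=1,2,\dots$, then each contribute at least $c$. ∎

*A.4. Lemma 3.* *As $h\to0$, $\|K_h\|_S^2\sim V(h)$.*

*Proof of Lemma 3.* Define $P_0$ by $P_0\phi_j=\omega_j^{2m}\phi_j$. Put $F(t)=(1-t^{1/2})_+$, so that $K_h=F(h^{2m}P)$, and let $K_h^0=F(h^{2m}P_0)$. Then $\|K_h^0\|_S^2=V(h)$. By Lemma 2(c) it suffices to show that $\|K_h-K_h^0\|_S=o(\bar N_h^{1/2})$.

We use the identity $[u]_m^2=\sum_j\omega_j^{2m}\langle u,\phi_j\rangle^2$. It holds whenever the right side is finite, and this includes all $u\in H^m$ that vanish near the boundary.

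Let $K$ denote either $K_h$ or $K_h^0$. It is a self-adjoint contraction, and $h^m[Ku]_m\le\|u\|$. Fix a smooth $\chi$, with $0\le\chi\le1$ and compact support in the interior of $\mathcal R$. Fix $r\ge1$, and let $T=T_\kappa$, where $\hat\kappa$ is smooth and radial, takes values in $[0,1]$, equals 1 for $|\xi|\le r$ and vanishes for $|\xi|\ge2r$. Write

$$K=K(1-\chi)+K\chi(I-T)+K\chi T .$$

By Leibniz's rule and (A.1), both $h^m[\chi Ku]_m$ and $h^m[(1-\chi)Ku]_m$ are at most $2\|u\|$ for small $h$. Lemma 2(b) therefore gives

$$\|K(1-\chi)\|_S^2\le C\|1-\chi\|^{2-p/m}\bar N_h .\tag{A.7}$$

The function $w=\chi Ku$ vanishes near the boundary. Hence $[(I-T)w]_m\le[w]_m$ and $\|(I-T)w\|\le r^{-m}h^m[w]_m$. Lemma 2(b), with $\eta=r^{-m}$, gives

$$\|K\chi(I-T)\|_S^2\le Cr^{p-2m}\bar N_h .\tag{A.8}$$

The constants in (A.7) and (A.8) do not depend on $\chi$ or $r$.

It remains to compare the third terms. Put $t_0=(2r)^{2m}$. Given $\epsilon>0$, choose a polynomial $\Pi$ within $\epsilon$ of $F$ on $[0,2t_0]$. For a large enough integer $l$,

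$$|F(t)-\Pi(t)|\le\epsilon\{1+(t/t_0)^l\}\qquad\text{for all }t\ge0 .$$

The function $w_i=\chi Te_i$ is smooth and compactly supported in the interior. On such functions, all integer powers of $P$ and of $P_0$ agree with those of $(-\Delta)^m$. Thus $\Pi(h^{2m}P)w_i=\Pi(h^{2m}P_0)w_i$, and the spectral theorem gives

$$\|(K_h-K_h^0)w_i\|\le2\epsilon\big[\|w_i\|+\|\{t_0^{-1}h^{2m}(-\Delta)^m\}^lw_i\|\big].$$

Expand the last function by Leibniz's rule. The term in which $\chi$ is not differentiated has norm at most $\|Te_i\|$, because $T$ removes every $\phi_j$ with $(h\omega_j)^{2m}>t_0$. Each of the finitely many other terms is bounded pointwise by $O(h)\,|T_{\kappa'}e_i|$, for some Schwartz function $\kappa'$. Squaring, summing over $i$ and using Lemma 2(a), we obtain

$$\|(K_h-K_h^0)\chi T\|_S\le\{C_r\epsilon+O(h)\}\bar N_h^{1/2}.$$

Combine this with (A.7) and (A.8). Let $h\to0$, then $\epsilon\to0$, and finally $r\to\infty$ and $\|1-\chi\|\to0$. ∎

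*A.5. Proof of parts (ii) and (iii) of Theorem 4.1.* Write $h^*=h^*_m$. By (A.2), $nh^{*2m}\asymp\bar N_{h^*}$ and $h^*\le Cn^{-1/(2m+p)}$. Since $V$ is nonincreasing, considering $h\ge h^*$ and $h\le h^*$ separately and using Lemma 2(c) shows that

$$\rho_n\asymp h^{*2m}\asymp\bar N_{h^*}/n,\qquad h_n\le Ch^* .\tag{A.9}$$

In particular $h_n\to0$ and $\rho_n\ge c/n$. Part (ii) now follows from (3.5), (4.1) and Lemma 3.

If $\bar N$ is bounded, then $\sum_j\tau_j<\infty$ by Lemma 2(c), and $V(h)$ increases to $\sum_j\tau_j$ as $h\to0$. Hence $\rho_n\sim n^{-1}\sum_j\tau_j$, and (3.5) with $K=I$ gives the claim about $\tilde g$. Otherwise $n\rho_n\ge c\log n$, by (A.9) and Lemma 2(d). ∎

*A.6. Lemma 4.* *Let the errors be normal, and write $Q_n$ for $Q_{\mathcal I}$ with the full sample. Let $g_\eta=\sum_i\eta_iu_i$ be a finite combination of functions $u_i\in H^m$, and suppose $nQ_n(g_\eta)\le\sum_id_i\eta_i^2$ for all vectors $\eta$. Let $\alpha$ be the probability that $g_\eta\notin\mathcal G(m,L)$ when $\eta$ is standard normal. Then*

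$$R_n\ge\{1-(3\alpha)^{1/2}\}\sum_i\frac{\|u_i\|^2}{1+d_i}.$$

*Proof of Lemma 4.* Under this prior the posterior of $\eta$ is normal, with nonrandom covariance at least ${\rm diag}\{(1+d_i)^{-1}\}$. So the loss $\Lambda=\|\hat g-g_\eta\|^2$ of any estimator satisfies $E(\Lambda\mid Y)\ge\sum_i\|u_i\|^2/(1+d_i)$.

Given the data, $\Lambda$ is the squared norm of a normal vector, whence $E(\Lambda^2\mid Y)\le3E(\Lambda\mid Y)^2$. Let $\mathcal B$ be the event that $g_\eta\in\mathcal G(m,L)$. The Cauchy–Schwarz inequality gives

$$E(\Lambda1_{\mathcal B}\mid Y)\ge E(\Lambda\mid Y)\big[1-\{3\Pr(\mathcal B^c\mid Y)\}^{1/2}\big]_+ .$$

Take expectations and use Jensen's inequality. The maximal risk of $\hat g$ is at least $E(\Lambda1_{\mathcal B})$. ∎

*A.7. Proof of part (i) of Theorem 4.1.* In view of part (ii), only the lower bound is needed.

Suppose first that $\bar N$ is bounded. Take $u_i=(t/n)^{1/2}e_i$ for $i\le I$, with $t$ and $I$ fixed. Then $\alpha\to0$, and by Lemma 1 we may take $d_i=t+o(1)$. Lemma 4 gives $\liminf nR_n\ge t(1+t)^{-1}\sum_{i\le I}\|e_i\|^2$. Let $t,I\to\infty$ and note that $\sum_i\|e_i\|^2=\sum_j\tau_j$.

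Now suppose $\bar N$ is unbounded, and fix $\delta\in(0,1)$.

*Step 1: the bandwidth.* Put $V_1(h)=\sum_j\{1-(h\omega_j)^m\}_+\tau_j$. Then $V\le V_1\le N(1/h)$, so $V_1\asymp\bar N_h$ for $h\le1$. Also

$$V_1-V=\sum_j(h\omega_j)^m\{1-(h\omega_j)^m\}_+\tau_j .$$

By continuity we can choose $h$, depending on $n$, so that

$$nLh^{2m}=(1+\delta)V_1(h)-V(h).\tag{A.10}$$

Then $h\to0$, $nh^{2m}\asymp\bar N_h\to\infty$, and $\rho_n\le(1+\delta)V_1/n$.

*Step 2: the kernels.* For any $\epsilon>0$ there are finitely many constants $c_b\ge0$ and real, radial, smooth, compactly supported functions $\kappa_b$ such that, for all $\xi$,

$$\sum_b\hat\kappa_b^2\le1,\qquad\sum_b\frac{c_b}{1+c_b}\,\hat\kappa_b^2\ge(1-|\xi|^m)_+-\frac{\epsilon}{(1+|\xi|)^{p+1}},\tag{A.11}$$

$$|\xi|^{2m}\sum_bc_b\,\hat\kappa_b^2\le|\xi|^m(1-|\xi|^m)_++\frac{\epsilon}{(1+|\xi|)^{p+1}}.\tag{A.12}$$

To see this, take smooth radial functions $\psi_b$ with $\sum\psi_b^2\le1$, and with equality on the unit ball. Let $\psi_b$ be supported in $\{t_b-\epsilon'\le|\xi|\le t_b\}$, where $t_b>0$, and put $c_b=(t_b^{-m}-1)_+$. For small $\epsilon'$ the inequalities hold with $\psi_b$ in place of $\hat\kappa_b$ and $\epsilon/2$ in place of $\epsilon$. Now cut off the inverse transform of each $\psi_b$ smoothly at a large radius, and multiply by a constant slightly less than 1. This changes $\psi_b$ by arbitrarily little in the Schwartz topology, and preserves the first inequality.

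By Lemma 2(c), we can choose $\epsilon$ so that $\epsilon\sum_j(1+h\omega_j)^{-p-1}\tau_j\le\frac12\delta V_1$. Write $T_b$ for the operator $T_\kappa$ with $\kappa=\kappa_b$. Then (A.10)–(A.12) give

$$\sum_b\frac{c_b}{1+c_b}\|T_b\|_S^2\ge(1-\tfrac12\delta)V_1,\tag{A.13}$$

$$\sum_bc_b\sum_i[T_be_i]_m^2\le h^{-2m}(V_1-V+\tfrac12\delta V_1)\le(1-\tfrac14\delta)\,nL.\tag{A.14}$$

*Step 3: the prior.* Let $\Phi$ be the contraction of $\mathcal R$ towards its centre by the factor $1-\epsilon_0$, and put $\mathcal R'=\Phi(\mathcal R)$. We use Lemma 4 with

$$u_{bi}=(c_b/n)^{1/2}\,(T_be_i)\circ\Phi,\qquad i\le I .$$

We have $\|w\circ\Phi\|^2\ge\int_{\mathcal R'}w^2$ for any $w$. By Lemma 2(a), the set $\mathcal R\setminus\mathcal R'$ contributes at most $C\epsilon_0\bar N_h$ to $\|T_b\|_S^2$. So if $\epsilon_0$ is small and fixed, and $I=I_n$ is large enough, (A.13) gives

$$\sum_{b,i}\frac{\|u_{bi}\|^2}{1+c_b}\ge(1-\delta)\,\frac{V_1}{n}.\tag{A.15}$$

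Since $2m>p$ we have $[w\circ\Phi]_m\le[w]_m$. Also $E\|g_\eta\|^2\le C\bar N_h/n\to0$. Hence (A.14) gives $E\|g_\eta\|_m^2\le(1-\frac14\delta)L+o(1)$.

Put $v_b=\sum_i\eta_{bi}e_i$, so that $Q(v_b)=\sum_i\eta_{bi}^2$. Since $\|T_bv_b\|_m\le Ch^{-m}\|v_b\|\le Ch^{-m}Q(v_b)^{1/2}$,

$$\|g_\eta\|_m^2\le C(nh^{2m})^{-1}|\eta|^2=o(1)\,|\eta|^2 .\tag{A.16}$$

The quadratic form $\|g_\eta\|_m^2$ thus has bounded trace, and its largest eigenvalue tends to zero. Its variance therefore tends to zero, and so $\alpha\to0$.

*Step 4: the information.* We have $g_\eta=n^{-1/2}G\circ\Phi$, where $G=\sum_bc_b^{1/2}T_bv_b$. The kernels have compact support, so for small $h$ the values of $G$ on $\mathcal R'$ involve no reflection. On $\mathcal R'$, therefore, $DT_bv_b=\kappa_{b,h}*(1_{\mathcal R}Dv_b)$.

Put $w_b=1_{\mathcal R}W^{1/2}Dv_b$, whose squared norm is $Q(v_b)$. By uniform continuity of $W^{1/2}$ and Young's inequality, $W^{1/2}DG$ differs from $\sum_bc_b^{1/2}\kappa_{b,h}*w_b$ by $o(1)|\eta|$ in $L_2(\mathcal R')$. Plancherel's identity, the Cauchy–Schwarz inequality and $\sum_b\hat\kappa_b^2\le1$ bound the squared norm of that sum by $\sum_bc_bQ(v_b)$. Hence

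$$\int_{\mathcal R'}(DG)^{\rm T}W\,DG\le\sum_{b,i}\{c_b+o(1)\}\,\eta_{bi}^2 .$$

Composition with $\Phi$ multiplies the derivative of index $\beta$ by $(1-\epsilon_0)^{|\beta|_1}$, has Jacobian $(1-\epsilon_0)^p$, and moves the argument of $W$ by $O(\epsilon_0)$. As $W$ is continuous and positive definite, for small $\epsilon_0$ the quantity $nQ(g_\eta)$ is at most $1+\frac12\delta$ times the left side of the last display. Lemma 1 and (A.16) now give, for large $n$,

$$nQ_n(g_\eta)\le\sum_{b,i}\{(1+\delta)c_b+\delta\}\,\eta_{bi}^2 .$$

So Lemma 4 applies with $1+d_{bi}=(1+\delta)(1+c_b)$. By (A.15) and Step 1,

$$\liminf_{n\to\infty}R_n/\rho_n\ge(1-\delta)/(1+\delta)^2 .$$

Let $\delta\to0$. ∎

*A.8. Proof of Theorem 4.2.* All bounds below are uniform over $\mathcal G(m,L)$. Each cell contains $\asymp\log^2n$ points. Hence $\mathcal I_1$ and $\mathcal I_3$ are balanced, with sizes asymptotic to $n$ and $n/M$, and each block receives at least $cn/M^{p+1}$ pairs.

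The functions $Dg$ are uniformly bounded and equicontinuous, by Sobolev embedding. So the unclipped average on a block has expectation $\Sigma(x)+o(1)$, uniformly for $x$ in the block. Its entries have variance $O(M^{p+1}/n)$. By Chebyshev's inequality, outside an event of probability $O(M^{2p+3}/n)$ all these averages are within $1/M$ of their expectations.

Let $\vartheta$ be the least constant for which the weights $\hat\Sigma(X_i)^{-1}$ satisfy the condition of Theorem 3.1. Then $\vartheta\le1+o(1)$ outside that event, and $\vartheta\le CM$ always, so $E\vartheta^2\to1$. Apply (3.5) conditionally on the observations in $\mathcal I_2$. For nonrandom contractions $K$,

$$E\|K\tilde g_1-g\|^2\le\{1+o(1)\}\{n^{-1}\|K\|_S^2+\|Kg-g\|^2\}+o(n^{-1}).\tag{A.17}$$

If $\bar N$ is bounded, take $K=I$ and use Theorem 4.1(iii).

Otherwise, for large $n$ the true $m$ is among those tried. Let $h'$ be the smallest of its trial bandwidths that is at least $h_n$; this exists by (A.9). Then $V(h')\le V(h_n)$ and $h'\le\max(e^{1/M}h_n,\,e^{-M}h^*)$. By (A.9), (A.17), (4.1) and Lemma 3, the candidate $g_0=K_{m,h'}\tilde g_1$ has MISE at most $\{1+o(1)\}\rho_n$.

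Let $Z^2=\sum_u\langle u,\tilde g_3-g\rangle^2$, where $u$ runs over the unit vectors pointing from $g_0$ to the other candidates. There are $O(M^3)$ of these, and they are independent of $\tilde g_3$. Hence $EZ^2=O(M^4/n)$, by (3.4). The definition of $\hat g$ implies

$$\|\hat g-g\|^2-\|g_0-g\|^2\le2\langle\hat g-g_0,\tilde g_3-g\rangle\le2(\|\hat g-g\|+\|g_0-g\|)\,Z .$$

Therefore $\|\hat g-g\|\le\|g_0-g\|+2Z$. Since $n\rho_n\ge c\log n$, we have $EZ^2=o(\rho_n)$, and Minkowski's inequality completes the proof. ∎

*A.9. Proof of Corollary 5.1.* By dominated convergence, as $h\to0$,

$$V(h)=\int_0^1N(t/h)\,2mt^{m-1}(1-t^m)\,dt\sim\frac{2m^2}{(m+d)(2m+d)}\,N(1/h).$$

If $d>0$, this and (A.9) show that $h_n\asymp h^*$, and that $\log(1/h^*)\sim\log n/(2m+d)$. It remains to minimise

$$\frac{2m^2\,\Gamma_n}{(m+d)(2m+d)\,nh^d}+Lh^{2m},$$

and the minimum is the right side of (5.1).

If $d=0$, the inequality $h_n\le Ch^*$ gives $n\rho_n\ge\{1-o(1)\}\Gamma_n$. The choice $h=(n\log n)^{-1/(2m)}$ gives the matching upper bound. ∎

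*A.10. Proof of Theorem 5.2.* Write $j=(j',j'')$ to match $x=(z,y)$. Here $Q(u)\asymp\sum_j(1+|j''|^2)\langle u,\phi_j\rangle^2$, so that

$$\tau_j\asymp(1+|j''|^2)^{-1}.\tag{A.18}$$

Suppose $a=1$. Since $Q(u)=\int Q_z\{u(z,\cdot)\}\,dz$, the maximisation in (3.1) can be done separately for each $z$. This gives $\tau_j=\int\phi_{j'}(z)^2S_z(\phi_{j''})\,dz$. By the Riemann–Lebesgue lemma, $\tau_j\to\int S_z(\phi_{j''})\,dz$ as the smallest component of $j'$ diverges. For fixed $j''$, the number of $j'$ with $\omega_j\le r$ is asymptotic to $v_d(r/2\pi)^d$. Now sum over $j''$, using (A.18) and dominated convergence. The case $a=0$ is the same, with $\tau_j=\int\phi_j^2/W$.

Suppose $a\ge2$, and put $w(x,\xi)=\xi_y^{\rm T}W_1(x)\xi_y$. We claim that, as $\min_sj_s\to\infty$,

$$\tau_j\sim2^{-p}\sum_\xi\int_{\mathcal R}\frac{dx}{w(x,\xi)},\tag{A.19}$$

where $\xi$ runs over the $2^p$ vectors $(\pm\pi j_1,\dots,\pm\pi j_p)$. Both sides are monotone and homogeneous in $W$. By uniform approximation we may therefore take $W$ to be smooth.

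Put $t=\pi|j''|$, and let $s$ index the largest component of $j''$. If $\theta$ is smooth and compactly supported in the interior, integration by parts in $x_s$ gives

$$|\langle\theta e^{{\rm i}\xi\cdot x},u\rangle|\le Ct^{-1}\|\theta\|_{C^1}\,Q(u)^{1/2}.\tag{A.20}$$

Take $\chi$ as in Appendix A.4. We have $\phi_j=2^{-p/2}\sum_\xi e^{{\rm i}\xi\cdot x}$, and we define the real function

$$v=2^{-p/2}\chi\sum_\xi e^{{\rm i}\xi\cdot x}/w(x,\xi).$$

Let $\mathcal L=D^*WD$, where $D^*$ is the formal adjoint of $D$. Since $v$ has compact support in the interior, $S(\mathcal Lv)=Q(v)=\langle\mathcal Lv,v\rangle$. Differentiation gives $\mathcal Lv=\chi\phi_j+\sum_\xi\theta_\xi e^{{\rm i}\xi\cdot x}$, with $\|\theta_\xi\|_{C^1}=O(t^{-1})$. By (A.20), $S(\mathcal Lv-\chi\phi_j)^{1/2}=O(t^{-2})$.

Next write $\phi_j=\partial_s\Psi$, where $\Psi$ vanishes at $x_s=0,1$ and is a combination of the same exponentials, with coefficients $O(t^{-1})$. Then

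$$\langle(1-\chi)\phi_j,u\rangle=-\langle(1-\chi)\Psi,\partial_su\rangle+\langle\Psi\,\partial_s\chi,u\rangle .$$

Apply (A.20) to the last term. Since $S^{1/2}$ is a seminorm, we obtain

$$|\tau_j^{1/2}-Q(v)^{1/2}|\le Ct^{-1}\|1-\chi\|+O(t^{-2}),$$

with $C$ independent of $\chi$. Finally,

$$Q(v)=\langle\chi\phi_j,v\rangle+O(t^{-3})=2^{-p}\sum_\xi\int_{\mathcal R}\frac{\chi^2}{w(x,\xi)}\,dx+o(t^{-2}),$$

because an integration by parts shows that the cross terms are $O(t^{-2}/\min_sj_s)$. Letting $\|1-\chi\|\to0$ proves (A.19).

By (A.18), $N(r)\asymp r^{p-2}\log r$ if $a=2$, and $N(r)\asymp r^{p-2}$ if $a\ge3$. Indices with $\min_sj_s$ below any fixed bound contribute a smaller order. Hence (A.19), and comparison of the sum with an integral, give

$$N(r)\sim(2\pi)^{-p}\int_{\mathcal R}\int_{|\xi|\le r,\ |\xi_y|\ge1}\frac{d\xi\,dx}{w(x,\xi)}.$$

For $a\ge3$, rescale $\xi$ by $r$. For $a=2$, use polar coordinates for $\xi_y$ and the fact that the integral of $1/w$ over the unit circle is $2\pi(\det W_1)^{-1/2}$. ∎
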